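# On the Number of Blocks in Lifting Sequences for Random Continuous 0–1 Knapsack Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Facets of the continuous 0–1 knapsack polyhedron can be obtained from a cover pair by sequential lifting. Marchand and Wolsey lift in two blocks, and Miller, Nemhauser, and Savelsbergh lift in four, where a block is a run of variables that were fixed at the same value. We determine how many blocks are needed on random instances with $n$ items. Weights and profits are uniform on $[0,1]$, the capacity is uniform on $[n/4,n/3]$, and the continuous variable has unit cost. With high probability, all maximally lifted inequalities with at most $r\ge2$ blocks, together with all valid members of these authors' families, close only an $O(r\log r/\log n)$ fraction of the integrality gap. Conversely, one facet lifted in at most $\log n/\log\log n$ blocks closes a fraction that is bounded away from zero in probability. Thus $\Theta(\log n/\log\log n)$ blocks are necessary and sufficient to close a constant fraction. Both bounds carry over to the corresponding capacitated lot-sizing instances with a single demand.

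**Keywords:** Continuous 0–1 knapsack problem, sequential lifting, integrality gap, capacitated lot-sizing

## 1 Introduction

The continuous 0–1 knapsack problem (CKP) is a one-row relaxation of mixed 0–1 programs, including the capacitated lot-sizing problem (CLSP). We write it as

$$\max\{py-s:(y,s)\in Y\},\qquad Y=\{(y,s)\in\{0,1\}^n\times\mathbb R_+ : ay\le b+s\}.\tag{1}$$

Item $j\in N=\{1,\dots,n\}$ has weight $a_j$ and profit $p_j$. The variable $s$ is the amount by which the capacity $b$ is exceeded. The *gain* of a family of valid inequalities is the decrease in the linear programming (LP) bound when the whole family is added. The *integrality gap* is the gain of all valid inequalities.

Marchand and Wolsey [1999] derived two classes of facets of $\operatorname{conv}(Y)$. They fix all but one binary variable, lift those fixed at one value, and then lift those fixed at the other. Miller, Nemhauser, and Savelsbergh [1998] alternate between the two kinds of variables in four blocks, obtain two further classes, and apply all four to CLSP. We ask how much further one can get by changing the lifting sequence.

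Later work extended these inequalities in several directions (Loparic, Marchand, and Wolsey [2003]; Atamtürk and Günlük [2010]). The negative results on lifting that we know of concern specially constructed pure binary instances. Gu, Nemhauser, and Savelsbergh [1999] and Hunsaker and Tovey [2005] gave exponential lower bounds for branch-and-cut with lifted covers. Chen and Dai [2021] proved that sequential lifting of covers is NP-hard.

We study random instances. All $a_j$ and $p_j$ are uniform on $[0,1]$, $b$ is uniform on $[n/4,n/3]$, and all data are independent. For the ordinary knapsack problem with such items, the gap has order $\log^2n/n$ (Lueker [1982]; Goldberg and Marchetti-Spaccamela [1984]; Dyer and Frieze [1989]). Dey, Dubey, and Molinaro [2023] used the upper bound to analyze branch-and-bound. We know of no published estimate of how much of this gap lifting closes.

Section 2 defines the inequalities and prepares the random model. In Section 3, we show that sequences with $r$ blocks gain $O(r\log r\log n/n)$, even when all cover pairs and all such sequences are used together. In Section 4, we construct a sequence with at most $\log n/\log\log n$ blocks that gains $\Omega(\log^2n/n)$. Finally, in Section 5, we compare these gains with the gap and apply them to CLSP.

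Logarithms are natural, and "whp" means with probability tending to 1 as $n\to\infty$. We write $x^+=\max\{x,0\}$, $x^-=(-x)^+$, and $a(F)=\sum_{j\in F}a_j$. The distance from $x$ to the nearest integer is $\|x\|$, and $t=t(y)=ay-b$.

## 2 Lifting Sequences for CKP

### 2.1 Cover Pairs and Blocks

A *cover pair* $(i,C,T)$ satisfies $C\cup T=N$, $C\cap T=\{i\}$, and

$$\lambda=a(C)-b>0,\qquad \mu=a_i-\lambda>0.$$

Fix the variables in $C\setminus i$ at 1 and those in $T\setminus i$ at 0. The remaining set has the facet $\lambda y_i\le s$. *Maximal lifting* frees the fixed variables one at a time. Each receives the unique coefficient for which the inequality stays valid and is tight at some point where that variable takes its other value. The result defines a facet of $\operatorname{conv}(Y)$.

A *block* is a maximal run of consecutively lifted variables that all lie in $C\setminus i$ or all lie in $T\setminus i$. Let $\mathcal L_r$ be the family of maximally lifted inequalities with at most $r$ blocks. The two classes of Marchand and Wolsey lie in $\mathcal L_2$.

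### 2.2 The Four-Block Inequalities

Miller, Nemhauser, and Savelsbergh do not always lift maximally, so we treat their classes separately. Let $C'=\{j\in C:a_j<a_i\}$ and $C''=C\setminus(C'\cup i)$. Put $\hat C=C''$ if $C'=\emptyset$, and $\hat C=C''\cup i$ otherwise. Let $B_k$ be the sum of the $k$ smallest weights in $\hat C$, and let

$$f(u)=B_k-k\mu+(u-B_k-\mu)^+,$$

where $k$ is the largest index with $B_k\le u$. Their first class is

$$\sum_{j\in T}f(a_j)y_j+\sum_{j\in C'}\min\{a_j,\lambda\}(y_j-1)+\sum_{j\in C''}(a_j-\mu)(y_j-1)\le s.\tag{2}$$

Their second class is the image of the first under the complementation

$$(y,s,b)\mapsto(\mathbf 1-y,\ s-t,\ a(N)-b).\tag{3}$$

We let $\mathcal M$ consist of the *valid* members of these two classes. This qualification is needed because Theorem 7 of their December 1998 report fails on some instances.

**Example 1**

Take $a=(9,9,10,20,23)$, $b=43$, $i=3$, and $C=\{1,2,3,4\}$. Then $\lambda=\mu=5$, $\hat C=\{3,4\}$, and (2) reads

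$$5y_1+5y_2+5y_3+15y_4+13y_5\le25+s.$$

The feasible point $y=(0,0,0,1,1)$, $s=0$ violates it. □

For the application to CLSP we enlarge $\mathcal L_r$ and $\mathcal M$. We may first fix a set $V$ of variables at 1, derive an inequality for the remaining ones, and add $\sum_{j\in V}a_j(y_j-1)$ to its left side. This preserves validity, since $s+\sum_{j\in V}a_j(1-y_j)$ takes the role of $s$.

### 2.3 Random Instances

It is convenient to choose the fractional item of the LP solution first. In the *auxiliary model*, the items are drawn as before, conditioned on $\theta=p_n/a_n\in[2/5,4/5]$. Put

$$\bar p_j=p_j-\theta a_j,\qquad S=\{j:\bar p_j>0\},\qquad b=a(S)+U,$$

where $U$ is uniform on $[0,1]$ and independent of the items.

**Lemma 1** *Consider a property of instances that is invariant under renumbering the items. Suppose that, in the auxiliary model, the probability that $U<a_n$ and the property fails tends to 0. Then the property holds whp in the original model.*

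**Proof:** For fixed $x\le1$, the items with $p_j>xa_j$ weigh $n(1/2-x/3)+o(n)$ whp. Hence the greedy LP solution whp has a fractional item whose ratio is in $[2/5,4/5]$. There are $n$ symmetric choices for this item. It is item $n$ exactly when $0<b-a(S)<a_n$, and $b$ has density at most $12/n$. So the original failure probability is at most $o(1)$ plus 12 times the auxiliary one. □

Sections 3 and 4 use the auxiliary model. Given $\theta$, the values $\bar p_j$, $j<n$, are independent with density at most 1. Given all these values, the weights are independent. If $j<n$ and $|\bar p_j|\le1/5$, then $a_j$ is uniform on an interval containing $[1/2,1]$. The density of $a_n$ is at most 2.

Let $z_j=1-y_j$ and $\sigma_j=-a_j$ for $j\in S$. Let $z_j=y_j$ and $\sigma_j=a_j$ otherwise. Then $t=-U+\sum_j\sigma_jz_j$. When $U<a_n$, the LP value is $\theta b+\sum_j\bar p_j^+$, and a point of the LP relaxation falls short of this value by

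$$\sum_j|\bar p_j|z_j+s-\theta t\ \ge\ \sum_j|\bar p_j|z_j+\frac{2s-t}{5}.\tag{4}$$

The inequality holds because $s\ge0$ and $s\ge t$.

## 3 Sequences with Few Blocks

**Theorem 2** *There is an absolute constant $c$ such that, whp for the random instance (1), the gain of $\mathcal L_r\cup\mathcal M$ is at most*

$$c\,r\log r\,\frac{\log n}{n}\qquad\text{for all }\ 2\le r\le\frac{\log n}{\log\log n}.$$

We exhibit a nearly optimal point that satisfies all these inequalities. An inequality with few blocks has tight points that involve many small items. If it cut off our point, we could use those items to build a point of $Y$ that violates it as well.

### 3.1 A Fractional Point

Let $c_1$ be a large constant, and let $c_2\ge6c_1$ be sufficiently large. Put

$$m=c_1r\log r,\qquad K=\lceil c_2\log n\rceil,\qquad \rho=m/K\le1/6.$$

Among the items with $a_j\ge1/2$, take the $K$ with negative $\bar p_j$ closest to zero and the $K$ with positive $\bar p_j$ closest to zero. Call the union of these two groups $L$. By the Chernoff bound, whp $|\bar p_j|\le4K/n$ for all $j\in L$. Given this, the weights in $L$ are independent and uniform on $[1/2,1]$.

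We also have, whp,

$$\sum_{j\in L}\|\xi a_j\|^2\ge\frac K{2000}\qquad\text{for all }\ \tfrac14\le|\xi|\le n^3.\tag{5}$$

Indeed, $\xi a_j$ is uniform on an interval of length at least $1/8$, so $\mathbb E\|\xi a_j\|^2\ge32^{-2}$. By Hoeffding's inequality, whp the sum is at least $K/1024$ at all $O(n^3)$ points of a grid of spacing $10^{-4}$. Each term is 1-Lipschitz in $\xi$, which gives (5). The rest of the section holds for every instance with these two properties.

Set $z_j=\rho$ on $L$ and $z_j=0$ elsewhere. In each group, $\sum a_jz_j$ lies in $[m/2,m]$. Multiplying the values in one group by a factor in $[1,3]$ therefore makes $t=0$. Call the resulting point $y^*$. It satisfies $\rho\le y_j^*\le1-\rho$ on $L$.

By (4), the point $(y^*,1/n)$ is within $(24mK+1)/n$ of the LP value. It remains to show that no member of $\mathcal L_r\cup\mathcal M$ cuts it off. Suppose that $\pi y\le\pi_0+s$ does.

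**Lemma 3** *There are $\Delta>1/n$ and $\kappa\in(0,1)$ with the following properties. Put*

$$e_j=\pi_j-\kappa a_j,\qquad \ell(y)=\sum_j\big(e_j^+(1-y_j)+e_j^-y_j\big),\qquad \omega(t)=t^+-\kappa t.$$

*Every binary $y$ satisfies*

$$\ell(y)+\omega(t(y))\ge\Delta,\tag{6}$$

*with equality at the tight points of the inequality. Moreover, $\ell(y^*)<\Delta$, some $y'\in[0,1]^n$ has $\ell(y')=t(y')=0$, and $\varepsilon=\Delta/(\kappa(1-\kappa))$ lies in $[4/n,1]$.*

**Proof:** Let $\Delta=\max\{\pi y-\pi_0:y\in[0,1]^n,\ ay=b\}$. Let $y'$ be an optimal vertex and $\kappa$ an optimal multiplier of the equation. Duality gives the identity

$$\pi y-\pi_0=\Delta+\kappa t(y)-\ell(y).$$

This yields (6), $\ell(y')=0$, and $\Delta-\ell(y^*)>1/n$.

The vertex $y'$ has at most one fractional coordinate. Rounding it down and up gives binary points with $\ell=0$ whose $t$-values satisfy $t_1\le0\le t_2\le t_1+1$. By (6), $-\kappa t_1\ge\Delta$ and $(1-\kappa)t_2\ge\Delta$. Hence $0<\kappa<1$ and $4\Delta\le\varepsilon\le t_2-t_1$. □

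The set $\{t:\omega(t)\le\Delta\}$ is an interval of length $\varepsilon$. Thus every tight point has $\ell\le\Delta$, and the weights of any two tight points differ by at most $\varepsilon$.

### 3.2 Small Items

**Lemma 4** *Suppose $\varepsilon<1/12$. There are numbers $4\varepsilon=x_1\le\dots\le x_r=1/2$ such that, whenever $x_k>x_{k-1}$, some set $R_k$ satisfies*

$$\max_{h\in R_k}a_h\le x_{k-1},\qquad a(R_k)\ge x_k/2,\qquad\sum_{h\in R_k}|e_h|\le4\Delta.$$

**Proof:** Let $y^0$ be the point at which the variables were fixed, with $y_i^0=0$. Let $y^1$ be the same point with $y_i^1=1$. Both are tight, with $t=-\mu$ and $t=\lambda$ respectively. Hence

$$\mu\le(1-\kappa)\varepsilon,\qquad\lambda\le\kappa\varepsilon,\qquad a_i\le\varepsilon.$$

Since $\rho\sum_{j\in L}|e_j|\le\ell(y^*)$, some $j_0\in L$ has $|e_{j_0}|\le\Delta$. Either of the relations $\pi_{j_0}\ge a_{j_0}-\mu$ and $\pi_{j_0}\le\lambda$ would give $a_{j_0}\le2\varepsilon$, which is false. So $j_0\notin V\cup i$. For an inequality of the form (2), it also follows that $j_0\in T$.

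**Case 1:** The inequality is in $\mathcal L_r$. Each lifted item $j$ has a tight point that differs from $y^0$ on a set $F\ni j$. Apart from $j$, this set contains only items lifted earlier and possibly $i$. Each $h\in F$ contributes $|e_h|$ to $\ell$ at one of the two points, so $\sum_{h\in F}|e_h|\le2\Delta$.

Let $R(j)$ consist of the items of $F\setminus i$ that were fixed at the opposite value from $j$. They all lie in earlier blocks. Comparing the weights of the two points gives

$$a_j\le a(R(j))+2\varepsilon.$$

Let $A_k$ be the largest weight in the first $k$ blocks, and put $x_k=\min\{1/2,\max\{4\varepsilon,A_k\}\}$. Then $x_1=4\varepsilon$ because $A_1\le2\varepsilon$, and $x_r=1/2$ because $j_0$ is lifted. If $x_k>x_{k-1}$, take $R_k=R(j)$ for the heaviest item $j$ of block $k$.

**Case 2:** The inequality is in $\mathcal M$. Complementation (3) replaces $(\kappa,e)$ by $(1-\kappa,-e)$ and preserves $\Delta$ and $\varepsilon$. So we may assume the form (2).

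Let $k$ be largest with $B_k\le a_{j_0}$. Let $R$ consist of the $k$ lightest items of $\hat C$, and put $u=a_{j_0}-B_k$. Every $h\in R$ has $\pi_h=a_h-\mu$, so

$$e_{j_0}=e(R)+\omega(u-\mu)-\kappa\mu.$$

Since $\sum_{h\in R}e_h^-\le\ell(y^1)\le\Delta$ and $\kappa\mu\le\Delta$, we obtain

$$\sum_{h\in R}e_h^++\omega(u-\mu)\le3\Delta.$$

It follows that $\sum_{h\in R}|e_h|\le4\Delta$ and $u\le3\varepsilon$, and hence $a(R)\ge1/4$. Also $a_h=(e_h+\mu)/(1-\kappa)\le4\varepsilon$ for $h\in R$. Take $x_2=\dots=x_r=1/2$ and $R_2=R$. □

**Lemma 5** *Let $\Lambda=640r$. There are disjoint sets $P,P'\subseteq N\setminus L$ with $a(P\cup P')\le1$ and $\sum_{h\in P\cup P'}|e_h|\le\Delta/10$. Each of them has at least $1/(\varepsilon\Lambda^r)$ subsets whose weights differ pairwise by more than $\varepsilon$.*

**Proof:** If $\varepsilon\ge1/12$, take both sets empty. Otherwise let $n_k=\lfloor x_k/(\Lambda x_{k-1})\rfloor$. For $k=2,\dots,r$ in turn, we choose $2n_k$ disjoint bundles of unused items, each of weight in $[x_{k-1},2x_{k-1})$. The bundles chosen through step $k$ then weigh at most $4rx_k/\Lambda=x_k/160$ in total. In particular, they avoid $L$.

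If $n_k\ge1$, divide the unused part of $R_k$ greedily into such bundles. The leftover weighs less than $x_{k-1}$, so we obtain at least $x_k/(8x_{k-1})\ge\Lambda n_k/8$ bundles. Keep the $2n_k$ with the smallest values of $\sum|e_h|$. These values total at most $64\Delta/\Lambda=\Delta/(10r)$. Put $n_k$ of the bundles in $P$ and $n_k$ in $P'$.

Within either set, take the first $u_k$ bundles from each step $k$, where $0\le u_k\le n_k$. Two choices whose last difference is at step $k$ differ in weight by at least $x_{k-1}-x_{k-1}/160>\varepsilon$. The number of choices is $\prod_k(n_k+1)\ge1/(8\varepsilon\Lambda^{r-1})$. □

### 3.3 Proof of Theorem 2

Impose $t(y)=0$, with the bounds $\rho/2\le y_j\le1-\rho/2$ on $L$ and $0\le y_j\le1$ elsewhere. This polytope contains $(y^*+y')/2$, so it has a vertex with $\ell\le\Delta/2$. At most one coordinate of that vertex lies strictly between its bounds. Move it to a bound without increasing $\ell$. The resulting point $\tilde y$ has $\ell(\tilde y)\le\Delta/2$ and $|t(\tilde y)|\le1$.

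Define a random binary point $\mathbf y$ by the following independent choices.

1. For $j\in L$, let $\mathbf y_j=1$ with probability $\tilde y_j$.
2. On each of $P$ and $P'$, choose uniformly one of the subsets from Lemma 5.
3. Elsewhere, let $\mathbf y_j=\tilde y_j$.

The interval $J=\{t:\omega(t)\le\Delta/4\}$ has length $\varepsilon/4$. Let $\phi$ be the symmetric triangular probability density on $J$, and put $\Phi=\phi(t(\mathbf y))$. The next lemma is proved in the appendix.

**Lemma 6** *If $c_1$ is a sufficiently large absolute constant, then $\mathbb E\Phi>0$, and $\mathbb E[\Phi\mid\mathbf y_j]\le1.1\,\mathbb E\Phi$ for every $j\in L$.*

Each term of $\ell$ is nonnegative and depends on one coordinate. Lemmas 5 and 6 therefore give

$$\mathbb E[\ell(\mathbf y)\Phi]\le\big(1.1\,\ell(\tilde y)+\Delta/10\big)\mathbb E\Phi\le0.65\,\Delta\,\mathbb E\Phi.$$

But (6) forces $\ell(\mathbf y)\ge0.75\,\Delta$ whenever $\Phi>0$. This contradiction proves the theorem. □

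## 4 A New Lifting Order

**Theorem 7** *Whp, the random instance (1) has a cover pair and a sequence of at most $\log n/\log\log n$ blocks for which maximal lifting gives a facet with gain at least $\log^2n/(600n)$.*

We prescribe the coefficients of the items with small $|\bar p_j|$, and force these coefficients by first lifting suitably chosen helper items. Chen and Dai [2021] also control sequential lifting through recursively chosen weights, in a worst-case construction.

Throughout this section $n$ is large, and

$$q=\lceil\sqrt{\log n}\,\rceil,\qquad\gamma=n^{-1/7},\qquad g=\frac{\log^2n}{500n},\qquad H=\lceil\log_q(1/\gamma)\rceil+4.$$

We measure the weights, $\sigma_j$, $U$, $\lambda$, and $\mu$ in units of $\gamma$. Let $w$ denote $2s-t$ in the same units. Then $Y$ is defined by $w\ge|{-U}+\sum_j\sigma_jz_j|$, and a lifted inequality takes the form

$$w+\sum_je_jz_j\ge D.\tag{7}$$

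This affine change of variables preserves maximal lifting. We will use the function

$$\Psi(x)=\min\{|x|,\ 2q+2-|x|\},$$

which is 1-Lipschitz and at most $q+1$.

### 4.1 Target Coefficients

The *core* consists of the items with $|\bar p_j|\le\log^4n/n$. Whp it has at most $3\log^4n$ items, and their weights and $U$ all exceed $\gamma^{-1/2}$. For a core item, set

$$\sigma_j^*=\sigma_j,\qquad e_j^*=\min\{1,(q+1)|\bar p_j|/g\}.$$

Each *helper* is specified by a target signed weight $\sigma^*$ and a target coefficient $e^*$. Actual items are assigned to the helpers in Section 4.3.

Every core item $j$ forms level 0 of its own *chain*. Write

$$|\sigma_j|=2q^2\nu_0+2q+e_j^*+q\delta_1,\qquad\nu_0\in\mathbb Z,\quad0\le\delta_1<2q.$$

Put $\delta_2=\delta_1/q$, $\delta_3=\delta_2/q$, $\delta_4=\delta_3/(2q)<q^{-2}$, and $\delta_l=0$ for $l\ge5$. Define sets of *indices* by $I_0=\{\nu_0\}$ and

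$$I_{l+1}=\big\{\lfloor(\nu-1)/q\rfloor,\ \lceil(\nu-1)/q\rceil:\ \nu\in I_l,\ \nu\ge1\big\}.$$

For $l\ge1$ and each $\nu\in I_l$, level $l$ contains $q$ helpers with

$$|\sigma^*|=2q^2\nu+2q+1+\delta_l$$

and with the sign of $(-1)^l\sigma_j$. They have $e^*=1$, except that $e^*=1-\delta_4$ at level 4.

By induction, $I_l$ lies within two consecutive integers, and $|\nu-\nu_0q^{-l}|\le2$ for $\nu\in I_l$. Hence the chain ends before level $H$. At level $l$ we have

$$\sigma^*=(-1/q)^l\sigma_j+O(q^2).\tag{8}$$

We add a *reserve* $Q$ of further helpers. For every index $\nu\in\{0,\,1,\,1+q,\,1+q+q^2,\dots\}$ with $2q^2\nu+2q+1\le1/\gamma$, it contains $6q$ helpers of each sign. They have $|\sigma^*|=2q^2\nu+2q+1$ and $e^*=1$. Helpers in the reserve or at levels $l\ge5$ are called *plain*.

Assign level $l$ of every chain to *stage* $H+1-l$. Assign the successive indices of the reserve to stages $1,2,\dots$. The core alone occupies stage $H+1$. Altogether there are at most $\log^6n$ core items and helpers.

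**Lemma 8** *Every core item or helper $j$ belongs to a set $X$ of at most $q+1$ members such that $X\setminus j$ lies in earlier stages and $e^*(X)=\Psi(\sigma^*(X))$.*

**Proof:** A helper of index 0 is plain, and we take $X=\{j\}$, since $\Psi(2q+1)=1$. If $j$ has index $\nu\ge1$, add $q$ helpers of the opposite sign whose indices sum to $\nu-1$. Take them from the next level of its chain, or from the preceding index of the reserve. The values are as follows.

| Position of $j$ | $\lvert\sigma^*(X)\rvert$ | $e^*(X)$ |
|---|---|---|
| level 0 | $q+e_j^*$ | $q+e_j^*$ |
| level 3 | $q+1+q\delta_4$ | $q+1-q\delta_4$ |
| level 4 | $q+1+\delta_4$ | $q+1-\delta_4$ |
| any other | $q+1$ | $q+1$ |

The required equation holds in each row. □

### 4.2 Validity of the Targets

**Lemma 9** *Whp, every set $X$ of core items and helpers satisfies $e^*(X)\ge\Psi(\sigma^*(X))$. Moreover, whp every such set with $e^*(X)<q+1$ satisfies $|\sigma^*(X)-U|\ge4(q+1)$.*

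**Proof:** Only sets with $e^*(X)<q+1$ matter. Such a set has at most $q+1$ helpers. Its *pattern* records its core items, the chain and level of each chain helper, and the index and sign of each reserve helper.

We count patterns by a first moment argument, as in Goldberg and Marchetti-Spaccamela [1984]. At most $q$ core items of $X$ have $e_j^*=1$, and the others satisfy $\sum|\bar p_j|\le g$. The expected number of subsets of $N$ with the latter property is at most

$$2\sum_{k\ge0}\frac{(2ng)^k}{(k!)^2}\le2\exp(2\sqrt{2ng})=o(n^{0.13}).$$

The remaining choices contribute a factor $(\log n)^{O(q)}=n^{o(1)}$. So whp there are at most $n^{0.13+o(1)}$ candidate patterns. Their list depends only on the values $\bar p_j$. We now condition on these values and on $\theta$.

For a core item $j$, let $\beta_j$ be the sum of $(-1/q)^l$ over the members of $X$ in its chain, where $l$ is the member's level. By (8),

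$$\sigma^*(X)=\sum_j\beta_j\sigma_j+\beta_0+O(q^3),$$

where $\beta_0$ depends only on the pattern. The core weights and $U$ are independent, with densities at most $2\gamma$. For a given pattern, the second assertion therefore fails with probability $O(q^3\gamma)$. If some core item has $|\beta_j|\ge q^{-6}$, then $|\sigma^*(X)|\ge2q+2$ except with probability $O(q^9\gamma)$, and in that case $\Psi(\sigma^*(X))\le0$.

Since $0.13<1/7$, a union bound proves the second assertion. It also proves the first, except for sets in which $|\beta_j|<q^{-6}$ for every core item $j$. For those sets we distinguish two cases.

**Case 1:** $X$ consists of plain helpers. Then $|X|\le q$ and

$$\sigma^*(X)=2q^2M+(2q+1)d,$$

where $M$ is the signed sum of the indices and $d$ is the sum of the signs. By symmetry assume $d\ge0$.

- If $d=0$, then $\Psi(\sigma^*(X))\le0$.
- If $d\ge1$ and $M\ge0$, then $\Psi(\sigma^*(X))\le1\le e^*(X)$.
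- If $M<0$, some helper is negative. Then $d\le q-2$, so $\sigma^*(X)\le-3q-2$ and $\Psi(\sigma^*(X))<0$.

**Case 2:** $X$ meets the chain of some core item $j$ at a level $l\le4$. Take $l$ minimal, and let $k_l$ and $k_{l+1}$ count the members of $X$ at levels $l$ and $l+1$ of this chain. Then

$$q^{-2}>q^l|\beta_j|\ge k_l-k_{l+1}/q-(q+1)/q^3.$$

Hence $k_{l+1}\ge qk_l$, which forces $k_l=1$ and $k_{l+1}\ge q$. Since $X$ has at most $q+1$ helpers, only one chain can be of this kind.

We claim that $X$ consists exactly of one member of level $l$ and $q$ members of level $l+1$. This is immediate if $l\ge1$. If $l=0$, a further helper would need $e^*<1$. It would then lie at level 4 of the same chain and make $\beta_j=q^{-4}$, which is excluded.

Thus $e^*(X)$ is as in the table of Lemma 8. Up to sign, $\sigma^*(X)$ differs from its tabulated value by a multiple of $2q^2$. If the multiple is zero, equality holds. Otherwise $\Psi(\sigma^*(X))\le0$. □

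### 4.3 Lifting

Consider an interval of length between $\gamma^4/2$ and $\gamma^4$ in $[1,1/\gamma]$, and a prescribed sign. An item has its weight in this interval, has $\sigma_j$ of this sign, and has $|\bar p_j|\ge\gamma/5$, with probability at least $\gamma^6/10$. Partition $[1,1/\gamma]$ into such intervals. Whp there are at least $n^{1/8}$ such items for every interval and sign.

We can therefore assign distinct non-core items to the helpers so that $|\sigma_j-\sigma_j^*|\le\eta:=\gamma^4$. We also choose two further non-core items $h,i\notin S$ whose weights are within $\eta$ of $U-q-1$ and $2q+2$, respectively.

Take the cover pair with $C=S\cup\{h,i\}$. It fixes $z_h=1$, and $z_j=0$ for $j\ne h,i$. Both $\lambda$ and $\mu$ are within $2\eta$ of $q+1$, and the initial facet is $w+(\mu-\lambda)z_i\ge\mu$. The sequence is as follows.

1. Lift stages $1,\dots,H+1$ in order, each in two blocks.
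2. Lift $h$.
3. Lift all remaining items in two blocks.

The number of blocks is at most $2H+5\le(4/7+o(1))\log n/\log\log n$.

**Lemma 10** *The coefficients obtained in step 1 satisfy $\sum_j|e_j-e_j^*|=o(1)$.*

**Proof:** Maximizing over the two values of $z_i$ gives

$$e_j=\max_X\big\{\tilde\Psi(\sigma(X))-e(X\setminus j)\big\},\qquad\tilde\Psi(x)=\max\{\mu-|x-\mu|,\ \lambda-|x+\lambda|\}.\tag{9}$$

Here $X$ consists of $j$ and any items lifted before it. We have $|\tilde\Psi-\Psi|\le4\eta$.

Suppose that all errors in earlier stages are at most $E$, where $\eta\le E\le n^{-1/8}$. Using the set from Lemma 8 in (9) shows that every item of the current stage satisfies

$$e_j\ge e_j^*-E',\qquad E'=(2q+5)E.$$

This lower bound does not depend on the other items of the current stage.

For the upper bound, a set $X$ with at least $2q$ helpers besides $j$ contributes a negative value to (9). By Lemma 9 and the lower bound, any other set contributes at most $e_j^*+|X|(E'+5\eta)$. In stages $1,\dots,H$ we have $|X|\le2q$, so the new errors are at most $q^3E$.

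After $H$ stages the errors are therefore at most $q^{3H}\eta\le\gamma q^{15}$, which also justifies the assumed range of $E$. The core stage and the summation each cost a further factor $(\log n)^{O(1)}$. □

**Proof of Theorem 7:** Lifting $h$ gives $e_h=D-\mu$, where

$$D=\min_F\{|\sigma(F)-U|+e(F)\}$$

and $F$ ranges over sets of core items, helpers, and $i$. Put $X=F\setminus i$. If $e^*(X)\ge q+1$, then $e(F)\ge q+1-o(1)$. Otherwise Lemma 9 gives $|\sigma(F)-U|\ge2q+2-o(1)$, while $e(F)\ge-o(1)$. Hence $D\ge q+1-o(1)$. Step 3 does not change $D$.

Next we bound the remaining coefficients from above. Consecutive target weights in the reserve have ratio at most $2q$, and the largest exceeds $1/(2q\gamma)$. A greedy choice therefore gives a number $W=O(q\log n)$ with the following property. For every $|x|\le3/\gamma$, some $Q'\subseteq Q$ satisfies

$$|x+\sigma(Q')|+e(Q')\le W.$$

Taking $x=-U$ gives $D\le W$. Now consider any point during step 3. Validity of the current inequality gives $e(F)\ge-W$ for every set $F$ of free items outside $Q$ with $|\sigma(F)|\le2/\gamma$.

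Any set $F$ of free items outside $Q$ splits into at most $1+\gamma|\sigma(F)|$ such sets. To see this, repeatedly remove items that have the sign of the total and a combined weight between $1/\gamma$ and $2/\gamma$. The reserve has positive coefficients and weighs at most $25q/\gamma$. So every set $F$ of free items satisfies

$$e(F)\ge-W(1+25q+\gamma|\sigma(F)|).$$

Since $\gamma W\le1$, the next coefficient satisfies

$$e_j=\max_F\{D-e(F)-|\sigma(F)+\sigma_j-U|\}\le W(4+25q).$$

Finally, multiply (7) by $g/(q+1)$ and compare it with (4).

- The core coefficients are at most $|\bar p_j|$, up to a total error of $o(g)$.
- Every other coefficient is at most $O(gq\log n)=o(\log^4n/n)$, which is less than $|\bar p_j|$.
- In the original units, the coefficient of $2s-t$ is $g/((q+1)\gamma)<1/5$.

The gain is therefore at least $(1-o(1))g$. □

## 5 Strength of the Inequalities and Lot-Sizing

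### 5.1 Fraction of the Gap Closed

**Corollary 11** *The following statements hold for the random instance (1).*

*(i) Whp, for all $r\ge2$, the family $\mathcal L_r\cup\mathcal M$ closes an $O(r\log r/\log n)$ fraction of the integrality gap. This fraction tends to zero if $r=o(\log n/\log\log n)$.*

*(ii) For every $\delta>0$ there is $\alpha>0$ such that, for large $n$, the facet of Theorem 7 closes a fraction at least $\alpha$ with probability at least $1-\delta$.*

**Proof:** By Theorem 7, the gap is whp at least $\log^2n/(600n)$. So (i) follows from Theorem 2, and it is trivial for $r$ beyond the range of that theorem.

For (ii) we use the result of Lueker [1982] and Dyer and Frieze [1989]. For fixed $b/n\in(0,1/2)$ and uniform items, $n/\log^2n$ times the gap of the ordinary knapsack problem is bounded in probability. By dominated convergence, the same holds for our random $b$. Whp the LP optimum of (1) has $s=0$, so the gap of (1) is at most the ordinary one. □

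In particular, the four classes of Marchand and Wolsey and of Miller, Nemhauser, and Savelsbergh close an $O(1/\log n)$ fraction. The same bound holds after adding maximal lifting along all sequences with any fixed number of blocks.

We have shown that the order of the bound in Theorem 2 is attained at $r=\lfloor\log n/\log\log n\rfloor$. We do not determine the exact gain for smaller $r$. Nor do we claim that the coefficients in step 3 of Section 4.3 can be computed in polynomial time.

### 5.2 Capacitated Lot-Sizing

Associate with (1) an instance of CLSP with $n+1$ periods and a single demand $d=a(N)-b$ in the last period. Here we drop the convention that every demand is positive and at most its period's capacity. Period 1 has capacity $d$ and unit holding cost. Period $j+1$ has capacity $a_j$ and set-up cost $p_j$. All other costs are zero.

As in Miller, Nemhauser, and Savelsbergh [1998], each interval of periods gives a CKP relaxation. It states that the entering stock and the capacity set up in the interval must cover the interval's demand.

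**Corollary 12** *For this random instance of CLSP, the bound of Theorem 2 holds when $\mathcal L_r\cup\mathcal M$ is added for all intervals simultaneously. The gain of Theorem 7 is obtained from the single interval $[2,\dots,n+1]$.*

**Proof:** Identify the set-up variable of period $j+1$ with $1-y_j$, and the stock leaving period 1 with $s$. The problem and its LP relaxation then reduce to those of (1), and the interval $[2,\dots,n+1]$ gives $Y$. This proves the second assertion.

For the first, use the set-ups given by $y^*$ and produce $a_j(1-y_j^*)$ in period $j+1$. Set up fully in period 1 and produce $1/n$ there. An interval $[k,\dots,n+1]$ with $k\ge2$ yields the inequalities of Section 2.2 with $V=\{1,\dots,k-2\}$, and Section 3 shows that these are satisfied. For $k=1$, the first set-up alone covers the demand, so the point lies in the convex hull of the relaxation. All other intervals have zero demand. □

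## Appendix

**Proof of Lemma 6:** We use Fourier inversion, as Borst, Dadush, and Mikulincer [2023] do in bounding integrality gaps. One factor is bounded uniformly and two by Parseval's identity, a standard device in additive combinatorics.

Let $Z=\sum_{j\in L}a_j(\mathbf y_j-\tilde y_j)$. Its variance $v$ lies in $[m/8,m]$. Let $X$ and $X'$ be the weights of the subsets chosen from $P$ and $P'$. Let $\zeta$ and $\zeta'$ be independent and uniform on $[-\varepsilon/16,\varepsilon/16]$. Then $\mathbb E\Phi$ is the density at 0 of $Z+Z'$, where

$$Z'=(X+\zeta)+(X'+\zeta')+c_0$$

for a constant $|c_0|\le3$. Write $\hat Z(\xi)=\mathbb E\exp(2\pi\mathrm i\xi Z)$, and similarly for $Z'$. Then

$$\mathbb E\Phi=\int\hat Z(\xi)\hat Z'(\xi)\,d\xi.\tag{10}$$

With $\tau=\rho/2$, we have $|1-\tau+\tau\exp(2\pi\mathrm ix)|^2=1-4\tau(1-\tau)\sin^2\pi x$. Hence

$$|\hat Z(\xi)|\le\exp\Big(-8\tau(1-\tau)\sum_{j\in L}\|\xi a_j\|^2\Big).\tag{11}$$

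We split (10) into three ranges.

For $|\xi|>n^3$, the factors from $\zeta$ and $\zeta'$ give $|\hat Z'(\xi)|\le n^2/\xi^2$, since $\varepsilon\ge4/n$. This range contributes at most $2/n\le2/m$.

For $1/4\le|\xi|\le n^3$, (5) and (11) give $|\hat Z(\xi)|\le\exp(-m/1000)$. By Lemma 5, the densities of $X+\zeta$ and $X'+\zeta'$ are at most $8\Lambda^r$. Parseval's identity and the Cauchy–Schwarz inequality then give $\int|\hat Z'|\le8\Lambda^r$. So this range contributes at most $8(640r)^r\exp(-m/1000)$. This is below $1/m$ when $c_1$ is large.

For $|\xi|\le1/4$, substitute $\xi=u/\sqrt v$. By (11), the integrand is at most $\exp(-8u^2)$ in absolute value. The summands of $Z$ and the variable $Z'$ are bounded by absolute constants. For fixed $u$, the integrand is therefore $\exp(-2\pi^2u^2)+O(v^{-1/2})$, with a constant that depends only on $u$. By dominated convergence, this range contributes $(1+o(1))/\sqrt{2\pi v}$ as $c_1\to\infty$, uniformly in all other parameters.

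Thus $\mathbb E\Phi=(1+o(1))/\sqrt{2\pi v}$. Conditioning on $\mathbf y_j$ removes one summand from $Z$. This changes $c_0$ and $v$ by at most 1 each, and it at most doubles the bound (11). The same estimate therefore holds for $\mathbb E[\Phi\mid\mathbf y_j]$, and the lemma follows. □
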